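\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}

\title{A short proof of the uniform convexity of the squared distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2025, Sipo\c s found an explicit modulus for the uniform convexity, on bounded sets, of the squared distance in a uniformly convex hyperbolic space. We deduce his theorem in a few lines from the definitions and one quadratic identity. The argument yields a larger modulus and needs only the first of the four hyperbolicity axioms.
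\end{abstract}

\section{Introduction}

Uniform convexity, as defined by Clarkson \cite{Cla36} in 1936, is a condition on the balls of a normed space. A 1983 theorem of Z\u alinescu \cite{Zal83} turns it into a property of a function: on each bounded set, the squared norm satisfies the midpoint convexity inequality with a uniform gain. Explicit bounds for this gain were later computed by Ba\v c\'ak and Kohlenbach \cite{BacKoh18}.

Both conditions make sense in the $W$-hyperbolic spaces of Kohlenbach \cite{Koh05}. There, the first leads to the $UCW$-hyperbolic spaces of Leu\c stean \cite{Leu07,Leu10}. The second was named property $(G)$ by Pinto and Sipo\c s \cite{PinSip}, who asked whether all $UCW$-hyperbolic spaces have it. Sipo\c s \cite[Theorem 3.1]{Sip27} proved that they do, with a formula for the modulus, and applied this to shadow sequences and proximal mappings.

The purpose of this note is to give a simpler proof of that theorem, formula included. Uniform convexity bounds from below the difference between the distances from a given point to the farther endpoint of a segment and to its midpoint. We observe that half the square of this difference is already a lower bound for the gain in property $(G)$. The resulting proof is a direct computation, with no auxiliary points, case distinctions or limits.

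Section~\ref{sec:prelim} contains the definitions and a comparison with earlier arguments. Section~\ref{sec:main} contains the proof, which relies on no cited result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nonlinear spaces}

The following axioms are Kohlenbach's \cite{Koh05}; the first one goes back to Takahashi \cite{Tak70}.

\begin{definition}
Let $(X,d)$ be a metric space and $W: X^2 \times [0,1] \to X$. We call $(X,d,W)$ a {\bf $W$-hyperbolic space} if the following hold whenever $x$, $y$, $z$, $w \in X$ and $s$, $t \in [0,1]$:
\begin{enumerate}[(W1)]
\item $d(z,W(x,y,t)) \leq (1-t)d(z,x) + t d(z,y)$;
\item $d(W(x,y,s),W(x,y,t)) = |s-t|d(x,y)$;
\item $W(x,y,t)=W(y,x,1-t)$;
\item $d(W(x,z,t),W(y,w,t))\leq(1-t) d(x,y) + t d(z,w)$.
\end{enumerate}
\end{definition}

As usual, $(1-t)x+ty$ stands for $W(x,y,t)$ and $\frac{x+y}2$ for $W\left(x,y,\frac12\right)$.

\begin{definition}[\cite{Leu07,Leu10}]
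A function $\eta :(0, \infty) \times (0,2] \to (0,\infty)$ is a {\bf modulus of uniform convexity} for a $W$-hyperbolic space $(X,d,W)$ if
$$d\left(\frac{x+y}2,a\right) \leq (1-\eta(r,\theta))r$$
whenever $r>0$, $\theta \in (0,2]$ and $a$, $x$, $y \in X$ satisfy $d(x,a) \leq r$, $d(y,a) \leq r$ and $d(x,y) \geq \theta r$. It is {\bf monotone} if it is nonincreasing in its first argument. When a monotone modulus exists, the space is called {\bf $UCW$-hyperbolic}.
\end{definition}

It is customary to require that $\eta \leq 1$, but our proof does not need this.

\subsection{Property $(G)$ and earlier work}

\begin{definition}[{\cite[Definition 2.6]{PinSip}}]
A $W$-hyperbolic space $(X,d,W)$ has {\bf property $(G)$ with modulus} $\psi :(0, \infty)^2 \to (0,\infty)$ if
$$d^2\left(\frac{x+y}2,a\right) \leq \frac12 d^2(x,a) + \frac12 d^2(y,a) - \psi(r,\eps)$$
whenever $r$, $\eps >0$ and $a$, $x$, $y \in X$ satisfy $d(x,a) \leq r$, $d(y,a) \leq r$ and $d(x,y) \geq \eps$.
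\end{definition}

The theorem of Sipo\c s states that a $UCW$-hyperbolic space with monotone modulus $\eta$ has property $(G)$ with the modulus\footnote{One arXiv version of \cite{Sip27} has $40$ in place of $96$. Theorem~\ref{mainthm} covers it as well, since our comparison uses only the second entry of the outer minimum.}
\begin{equation}\label{old}
\psi_{\eta}(r,\eps):= \min \left( \frac14\left(\min\left(\frac\eps2, \frac{\eps^2}{96r}\eta^2(r,\theta)\right)\right)^2,\ \frac{\eps^2}{32}\eta^2(r,\theta) \right), \quad\text{where } \theta:=\min\left(\frac{\eps}{2r},2\right).
\end{equation}
His proof, the only one of this quantitative statement known to us, is by contradiction. If the inequality fails, then $d(x,a)$ and $d(y,a)$ are close. The farther endpoint is then moved towards $a$ until the two distances agree, and $(W4)$ controls the displacement of the midpoint. Finally, uniform convexity is applied to the new pair and the gain is weighed against the accumulated errors.

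The qualitative statement has an earlier history. Khamsi and Khan \cite[Theorem 2.3]{KhaKha11} showed that some modulus exists for a special class of uniformly convex geodesic spaces. Leu\c stean, Nicolae and Zaharescu \cite[Proposition 2.2]{LeuNicZah16} noted that the proof carries over to uniformly convex geodesic spaces with convex metric, so without $(W4)$. That proof passes to the limit along a minimizing sequence and provides no formula. Related comparisons between notions of uniform convexity for metric spaces were made by Kell \cite{Kel14}.

The closest argument to ours comes from the linear theory. Grelier and Raja \cite{GreRaj} show that the square of a non-negative, convex, uniformly quasi-convex function is uniformly convex.\footnote{The accounts given here of this result and of the proofs in \cite{GreRaj,KhaKha11} are from memory. Nothing below depends on them.} If $\alpha \leq \beta$ are the values of the function at the endpoints of a segment and $\mu$ is its value at the midpoint, they use the inequality
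$$\frac{\alpha^2+\beta^2}2-\mu^2 \geq \left(\frac{\alpha+\beta}2-\mu\right)^2+\left(\frac{\beta-\alpha}2\right)^2.$$
Either square on the right may vanish, so two cases are distinguished according to the size of $\beta-\alpha$. The reduction to three real numbers is therefore not new. Our simplification is to expand around $\mu$ instead of around $\frac{\alpha+\beta}2$. The quantity $\beta-\mu$, which is the one that uniform convexity controls, then appears as a term of its own, and the cases disappear.

\section{Main result}\label{sec:main}

The first step below, applying uniform convexity in the smallest ball around $a$ that contains both endpoints, is standard; see, for instance, the proof of \cite[Theorem 3.4]{Sip26}.

\begin{theorem}\label{mainthm}
Let $(X,d,W)$ be a $UCW$-hyperbolic space with monotone modulus $\eta$. For $r$, $\eps>0$, put
$$\varphi_\eta(r,\eps):=\frac{\eps^2}8\,\eta^2\left(r,\min\left(\frac\eps{2r},2\right)\right).$$
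Then property $(G)$ holds with modulus $\varphi_\eta$. In particular, it holds with the modulus $\psi_\eta$ of \eqref{old}, since $\psi_\eta \leq \varphi_\eta/4$.
\end{theorem}

\begin{proof}
Suppose that $d(x,a) \leq r$, $d(y,a) \leq r$ and $d(x,y) \geq \eps$. Let $\alpha \leq \beta$ be the numbers $d(x,a)$, $d(y,a)$ arranged in order, and put $\mu:=d\left(\frac{x+y}2,a\right)$ and $\theta:=\min\left(\frac\eps{2r},2\right)$.

The triangle inequality gives $\beta \geq \eps/2$, while $\beta \leq r$ gives $\theta\beta \leq \eps \leq d(x,y)$. By uniform convexity at radius $\beta$ and the monotonicity of $\eta$,
$$\beta-\mu \geq \beta\,\eta(\beta,\theta) \geq \frac\eps2\,\eta(r,\theta).$$
By $(W1)$, we have $\alpha+\beta-2\mu \geq 0$, so
$$\alpha^2+\beta^2-2\mu^2 = (\beta-\mu)^2+(\alpha-\mu)^2+2\mu(\alpha+\beta-2\mu) \geq (\beta-\mu)^2 \geq \frac{\eps^2}4\,\eta^2(r,\theta).$$
Dividing by $2$, we obtain $\mu^2 \leq \frac12\alpha^2+\frac12\beta^2-\varphi_\eta(r,\eps)$, as required.
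\end{proof}

\begin{remark}
Of the four axioms, the proof uses only $(W1)$, and only for $t=\frac12$. It also works unchanged with $\frac\eps r$ in place of $\frac\eps{2r}$. We kept the latter so that the comparison with \eqref{old} requires no monotonicity of $\eta$ in its second argument.
\end{remark}

\begin{remark}
The modulus improves by more than a constant factor. Suppose that $\eta \leq 1$ and that $\eps \leq 2r$ (for larger $\eps$, the condition is vacuous). Then both minima in the formula for $\psi_\eta$ are attained at their first entries, so
$$\psi_\eta(r,\eps)=\left(\frac{\eps^2\eta^2(r,\theta)}{192r}\right)^2=\left(\frac{\varphi_\eta(r,\eps)}{24r}\right)^2.$$
Thus $\psi_\eta$ is quartic in $\eps\eta(r,\theta)$, whereas $\varphi_\eta$ is quadratic in it.
\end{remark}

For completeness, we pass from midpoints to arbitrary convex combinations. This deduction follows that of \cite[Corollary 3.2]{Sip27}, with the strict convexity argument of \cite{Leu07} written out.

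\begin{corollary}
In the setting of Theorem~\ref{mainthm}, let $r$, $\eps>0$ and let $a$, $x$, $y \in X$ satisfy $d(x,a) \leq r$, $d(y,a) \leq r$ and $d(x,y) \geq \eps$. Then, for every $\lambda \in [0,1]$,
$$d^2((1-\lambda)x+\lambda y,a) \leq (1-\lambda)d^2(x,a)+\lambda d^2(y,a)-2\min(\lambda,1-\lambda)\varphi_\eta(r,\eps).$$
\end{corollary}

\begin{proof}
By $(W3)$, it suffices to treat $\lambda \leq \frac12$. Put $m:=\frac{x+y}2$, $p:=W(x,y,\lambda)$ and $q:=W(x,m,2\lambda)$. By $(W1)$, used once for $p$ and twice for $q$, every $c \in X$ satisfies
$$\max(d(p,c),d(q,c)) \leq (1-\lambda)d(x,c)+\lambda d(y,c).$$
If $p \neq q$, then Theorem~\ref{mainthm} shows that $d\left(\frac{p+q}2,c\right)$ is strictly smaller than this maximum. Taking $c=x$ and $c=y$, we would get
$$d(x,y) \leq d\left(\frac{p+q}2,x\right)+d\left(\frac{p+q}2,y\right) < \lambda d(x,y)+(1-\lambda)d(x,y),$$
which is absurd. Hence $p=q$. Now $(W1)$ and the convexity of $t \mapsto t^2$, followed by Theorem~\ref{mainthm}, give
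$$d^2(p,a) \leq (1-2\lambda)d^2(x,a)+2\lambda d^2(m,a) \leq (1-\lambda)d^2(x,a)+\lambda d^2(y,a)-2\lambda\varphi_\eta(r,\eps),$$
which is the claim.
\end{proof}

\end{document}
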